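# A supermodular lower bound for facility location with uniform hard capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chudak and Williamson [9] used the supermodularity of the service cost to analyze local search for metric facility location with uniform hard capacities and splittable demands, and they asked for a strong lower bound on the optimum. We show that supermodularity itself supplies one. The inequality behind their analysis of add operations, applied to solutions that may also draw on fictitious suppliers, defines a linear relaxation whose integrality gap lies between 2 and 2.648.

We do not know how to solve this relaxation exactly, but our rounding either succeeds or finds a violated inequality. This gives a randomized 2.65-approximation algorithm for the same problem, with no violation of capacities. The best published guarantees known to us are $3+\epsilon$, by local search, and 9.0927 relative to a linear program.

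## 1 Introduction

An instance of the *capacitated facility location problem* (CFLP) consists of facilities $F$ and clients $D$ in a metric space with distances $c_{kl}$. Opening facility $i$ costs $f_i$ and provides $U$ units of capacity. Each facility can be opened at most once. Client $j$ has demand $d_j$, which may be split among open facilities, and each unit sent to $i$ costs $c_{ij}$. The goal is to minimize the *facility cost* plus the *service cost*. Throughout the paper, all facilities have the same capacity $U$.

Without capacities, the approximability of the problem is now settled. The hardness threshold $1.463\ldots$ of Guha and Khuller [13] is attained by Hajiaghayi, Mahdian, and Mirrokni [14], building on [20]. That algorithm is measured against the standard linear programming relaxation. With capacities, the standard relaxation has an unbounded gap [22], and the best algorithms have come from local search. Korupolu, Plaxton, and Rajaraman [17] proved a guarantee of $8+\epsilon$ for the add/drop/swap heuristic. Chudak and Williamson [9] improved this to $6+\epsilon$, and Aggarwal et al. [2] obtained $3+\epsilon$, which is tight for the heuristic. For nonuniform capacities, Bansal, Garg, and Gupta [4] obtain $5+\epsilon$.

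Chudak and Williamson closed their paper by asking for a lower bound strong enough to account for such guarantees. An, Singh, and Svensson [3] found the first relaxation with a constant gap, and Kao [15] reduced their bound from 288 to 9.0927. Both results allow nonuniform capacities, but even in the uniform case they leave linear programming well behind local search.

We give a lower bound that is within a factor 2.648 of the optimum, together with a randomized algorithm whose cost is at most 2.65 times the bound. Supermodularity says that adding several facilities to a solution saves at most the sum of what they save individually. This is a linear inequality in the opening variables, due to Nemhauser and Wolsey [18], and it is how [9] bounds the service cost of a local optimum. We impose it also on solutions that use fictitious suppliers with arbitrary capacities and costs. These inequalities concern costs, and should not be confused with the submodular flow inequalities of [1], which leave an unbounded gap [16]. Dai and Li [10] derive different inequalities from penalty instances for capacitated $k$-median.

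The proof has two main steps. First, a single inequality, with penalties set at suitable quantiles of the fractional solution, shows that the demand can be routed to facilities with large fractional values and to clusters of the remaining facilities at constant-factor cost. Second, we open enough facilities in each cluster to carry this flow, in such a way that their *unused* capacity is as valuable as an independent random sample of facilities. By supermodularity, such a sample removes most of the routing overhead.

Several tools are borrowed. Combining clusters with random openings goes back to Chudak and Shmoys [8]. The exponential decay of the overhead is a randomized form of greedy augmentation [7, 13], proved as in Calinescu et al. [5]. We use pivotal sampling [11, 23], and we use the ellipsoid method to round or cut, as in [3, 6].

Section 2 defines the relaxation and derives the main theorem from two further theorems. Section 3 proves the first of these, on routing to clusters. Section 4 proves the second, on rounding.

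## 2 The lower bound and the algorithm

### 2.1 Preliminaries

We assume that the data are nonnegative integers, that the instance is feasible, and that the total demand is positive. Let $c(S)$ be the total cost of opening $S\subseteq F$, and let $S^*$ be an optimal solution. We write $x^+=\max(x,0)$ and $y(X)=\sum_{i\in X}y_i$.

A *site* $a$ has a finite capacity $u_a\ge0$ and unit costs $c_{aj}\ge 0$. Every facility is a site with capacity $U$. Other sites are *fictitious*, and their costs need not come from the metric. For a finite collection $M$ of sites, let $c_s(M)$ be the minimum cost of serving all demand from $M$. It is finite exactly when $M$ has enough total capacity. We write unions with $+$. By linear programming duality,

$$c_s(M)=\sup\Big\{\sum_j d_j\alpha_j-\sum_{a\in M}u_a\lambda_a \;:\; \alpha_j\le\lambda_a+c_{aj}\ \ \forall a,j,\quad \lambda\ge0\Big\}. \tag{1}$$

When $c_s(M)$ is finite, the *gain* of a site $a$ is $\Delta_a(M)=c_s(M)-c_s(M+a)$. The following lemma is the known supermodularity of $c_s$ [19].

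**Lemma 2.1** If $M\subseteq N$ and $c_s(M)<\infty$, then $\Delta_a(N)\le\Delta_a(M)$ for every site $a$. Consequently, $c_s(M+X)\ge c_s(M)-\sum_{a\in X}\Delta_a(M)$ for every finite collection $X$.

Our relaxation has an opening variable $y_i$ for each facility and a single variable $\eta$ for the service cost:

$$\text{Min}\quad \sum_{i\in F} f_iy_i+\eta$$

subject to $0\le y\le 1$, $\eta\ge0$, and

$$\eta+\sum_{i\in F-M}\Delta_i(M)\,y_i\ \ge\ c_s(M)\qquad\text{for every collection $M$ of sites with } c_s(M)<\infty. \tag{2}$$

Let $LP$ denote its value. As an illustration, suppose that no add operation improves a feasible set $S$. Then $\Delta_i(S)\le f_i$ for all $i$, and (2) with $M=S$ gives $c_s(S)\le LP$. This is the service cost bound of [9, 17], with $LP$ in place of the optimum.

**Lemma 2.2** We have $LP\le c(S^*)$, and there are instances on which $c(S^*)/LP$ is at least $2-\epsilon$, for any $\epsilon>0$.

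We fix the constants

$$p=0.378,\qquad \gamma=1/p<2.646,\qquad L=9.54.$$

Consider any $y\ge0$ and $\eta\ge0$, not necessarily feasible. Let $I=\{i:y_i\ge p\}$ be the *large* facilities and $F_0=F-I$ the *small* ones. For $t\ge0$, let $P_t$ be the random set that contains each $i\in F_0$ independently with probability $1-e^{-ty_i}$.

**Lemma 2.3** Let $A$ be a collection of fictitious sites with $c_s(A+I)\le L\eta$. Let $\nu$ be the probability that $(y,\eta)$ violates (2) for $M=A+I+P_t$, where $t$ is uniform in $[0,\gamma-1]$. Then

$$E[c_s(A+I+P_{\gamma-1})]\le(2.6476+16\nu)\,\eta.$$

In Sections 3 and 4 we prove the following two theorems.

**Theorem 2.4** Given nonnegative $(y,\eta)$, we can find in polynomial time either a violated inequality (2) or a collection $A$ of fictitious sites, called the *backup supply*, with $c_s(A+I)\le L\eta$.

**Theorem 2.5** For the backup supply $A$ constructed in Theorem 2.4, we can sample in polynomial time a feasible set $S\subseteq F$ that contains $I$, contains each $i\in F_0$ with probability $\gamma y_i$, and satisfies

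$$E[c_s(S)]\le E[c_s(A+I+P_{\gamma-1})].$$

The running times refer to rational $(y,\eta)$. The constructions themselves apply to real vectors as well.

### 2.2 The main theorem

We first combine these statements.

**Theorem 2.6** For the metric CFLP with uniform hard capacities and splittable demands,

$$LP\le c(S^*)\le 2.648\,LP.$$

Moreover, a randomized algorithm returns a feasible solution that costs at most $2.65\,LP$ with probability at least $1-\epsilon$. Its running time is polynomial in the input size and $\log(1/\epsilon)$.

**Proof.** Suppose that Theorem 2.4 returns a backup supply for $(y,\eta)$ and that $\nu\le10^{-5}$. Every facility, large or small, belongs to $S$ with probability at most $\gamma y_i$. By Theorem 2.5 and Lemma 2.3,

$$E[c(S)]\le 2.648\Big(\sum_i f_iy_i+\eta\Big). \tag{3}$$

An optimal solution of the relaxation violates no inequality, so (3) applies to it. With Lemma 2.2, this proves the first claim.

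If $c(S^*)=0$, opening all facilities of zero cost is optimal. Otherwise $c(S^*)\ge1$, so $1/3\le LP\le c(F)$. For each power $V$ of $1.0001$ between $1/3$ and $2c(F)$, run the ellipsoid method [12] on the region defined by (2), $0\le y\le2$, $\eta\ge0$, and $\sum_i f_iy_i+\eta\le V$. At a query point that satisfies the explicit constraints, do the following.

1. Apply Theorem 2.4. If it finds a violated inequality, return it.
2. Draw $N$ independent samples of $M=A+I+P_t$ as in Lemma 2.3. If one gives a violated inequality, return it.
3. Otherwise draw $N$ independent sets $S$ by Theorem 2.5, record the cheapest, and end this run.

Output the cheapest of $F$ and the recorded sets.

The coefficients in (2) are nonnegative. So if $V\ge1.0001\,LP$, the region contains a cube of side $1/(30000(1+\sum_i f_i))$ with an optimal solution as its lowest corner. We stop every run after the polynomial number of steps needed to shrink the ellipsoid below the volume of this cube. The run with the least such $V$ must then reach step 3, and it has $V\le1.0001^2LP$.

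At a query with $\nu>10^{-5}$, step 2 finds nothing with probability at most $(1-10^{-5})^N$. At a query with $\nu\le10^{-5}$, (3) and Markov's inequality show that all sets in step 3 cost more than $2.649V$ with probability at most $(2.648/2.649)^N$. The probabilities defining $P_t$ can be approximated to exponentially small error. A union bound over the queries therefore gives the claim for a polynomially bounded $N$, since $2.649\cdot1.0001^2<2.65$. ■

### 2.3 Proofs of preliminary lemmas

**Proof of Lemma 2.1:** For fixed $\alpha$, the best choice of $\lambda_a$ in (1) is $\lambda_a(\alpha)=\max_j(\alpha_j-c_{aj})^+$. Let $\alpha$ and $\alpha'$ be optimal for two collections $X$ and $X'$ of finite cost. Their coordinatewise maximum and minimum satisfy

$$\lambda_a(\alpha\vee\alpha')=\max(\lambda_a(\alpha),\lambda_a(\alpha')),\qquad \lambda_a(\alpha\wedge\alpha')\le\min(\lambda_a(\alpha),\lambda_a(\alpha')).$$

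Using $\alpha\vee\alpha'$ for $X\cap X'$ and $\alpha\wedge\alpha'$ for $X\cup X'$ gives

$$c_s(X\cap X')+c_s(X\cup X')\ge c_s(X)+c_s(X').$$

For $a\notin N$, take $X=M+a$ and $X'=N$. For $a\in N$ we have $\Delta_a(N)=0$. The second claim follows by adding sites one at a time. ■

**Proof of Lemma 2.2:** Let $y$ be the indicator vector of $S^*$ and let $\eta=c_s(S^*)$. Since $\eta\ge c_s(M+S^*)$, Lemma 2.1 gives (2).

For the second claim, place $n\ge3$ facilities of cost 1 and one client of demand $U+1$ at a single point, so that $c(S^*)=2$. Set $\eta=0$ and $y_i=(1+1/U)/(n-1)$. If $M$ contains two facilities, then $c_s(M)=0$. Otherwise $y(F-M)\ge1+1/U$, and each $i\in F-M$ can take over the $U$ most expensive units of demand, so $\Delta_i(M)\ge c_s(M)\,U/(U+1)$. Thus (2) holds, and the objective value tends to 1 as $n$ and $U$ grow. ■

**Proof of Lemma 2.3:** Let $M_t=A+I+P_t$ and $\phi(t)=E[c_s(M_t)]$. We may view each small facility $i$ as arriving at rate $y_i$, so that

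$$\phi'(t)=-E\Big[\sum_{i\in F-M_t}y_i\Delta_i(M_t)\Big].$$

If (2) holds for $M_t$, the sum is at least $c_s(M_t)-\eta$. Otherwise it is still nonnegative, and $c_s(M_t)\le L\eta$. Hence $\phi'(t)\le\eta-\phi(t)+L\eta\,\nu(t)$, where $\nu(t)$ is the probability of a violation at time $t$. Integrating, with $\phi(0)\le L\eta$, we obtain

$$\phi(\gamma-1)\le\big(1+(L-1)e^{1-\gamma}+L(\gamma-1)\nu\big)\eta.$$

Finally, $(L-1)e^{1-\gamma}<1.6476$ and $L(\gamma-1)<16$. ■

## 3 Clusters and the backup supply

### 3.1 A clustering of the small facilities

If $y(F_0)<p$, we form no clusters. Otherwise we partition $F_0$ into clusters. A cluster $Q$ has a *center* $v\in D$, a *radius* $\rho$, and a *core*, which is a subset of $Q$ of $y$-value at least $p$ lying within distance $\rho$ of $v$. For any facility $i$, define its *overhang* and *toll* with respect to $Q$ by

$$\delta_Q(i)=(c_{iv}-\rho)^+,\qquad \kappa_Q(i)=c_{iv}+\rho+2\delta_Q(i).$$

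The toll pays for moving a unit of demand from $i$ to the center and then out to an open facility. The factor 2 on the overhang will pay for a correlation in the rounding.

Initially all small facilities are unassigned. A clock $\tau$ starts at 0 and advances only when neither of the following rules applies.

1. If an unassigned facility $i$ has $\kappa_Q(i)\le2\tau$ for an existing cluster $Q$, assign $i$ to $Q$.
2. If the unassigned facilities within distance $\tau$ of some client $v$ have $y$-value at least $p$, make them the core of a new cluster with center $v$ and radius $\tau$.

Let $\tau_i$ be the time at which $i$ is assigned. Since $y(F_0)\ge p$, some cluster is formed, and then every small facility is eventually assigned. There are at most $|F_0|$ events, and the next one is easy to compute.

**Lemma 3.1** The clustering has the following properties.

(a) If $i\in Q$, then $\kappa_Q(i)\le2\tau_i$.

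(b) For all $i,k\in F_0$, we have $2\tau_i\le2\tau_k+3c_{ik}$.

(c) If $X\subseteq F_0$ lies within distance $r$ of a client and $y(X)\ge p$, then $\tau_k\le r$ for some $k\in X$.

**Proof.** Part (a) is the condition of rule 1, and for a core member we have $\kappa_Q(i)\le2\rho=2\tau_i$. For (b), the cluster $Q$ of $k$ exists at time $\tau_k$, and $\kappa_Q(i)\le\kappa_Q(k)+3c_{ik}$ by the triangle inequality. So rule 1 applies to $i$ by time $\tau_k+\frac32c_{ik}$, unless $i$ is already assigned. For (c), rule 2 prevents the clock from passing $r$ while all of $X$ is unassigned. ■

### 3.2 An inequality with penalties

The difficulty with hard capacities is that the large facilities may be saturated, with only a little demand left over. We let that demand go unserved at a penalty. The next lemma shows that, if the penalties are low enough, one inequality of type (2) accounts for both the penalties and the flow to the large facilities.

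**Lemma 3.2** Let $\pi_i\ge0$ for $i\in F_0$ and $t_j\ge0$ for $j\in D$ satisfy

$$y(\{i\in F_0:\pi_i+c_{ij}<t_j\})\le p\qquad\text{for all } j, \tag{4}$$

and put

$$T_j=t_j-\sum_{i\in F_0}y_i(t_j-\pi_i-c_{ij})^+.$$

Let $M$ consist of $I$ and one fictitious site with unit costs $t_j$ and capacity exceeding the total demand. In an optimal assignment for $M$, let client $j$ send $x_{hj}$ units to $h\in I$ and $r_j$ units to the fictitious site. Put $C=\sum_{h,j}c_{hj}x_{hj}$. Then

$$c_s(M)-\sum_{i\in F_0}y_i\Delta_i(M)\ \ge\ (1-2p)\,C+\sum_jr_jT_j-U\sum_{i\in F_0}y_i\pi_i.$$

**Proof.** Let $(\alpha,\lambda)$ be optimal in (1) for $M$. The fictitious site is not saturated, so its multiplier is zero and $\alpha_j\le t_j$. By complementary slackness, $\alpha_j=\lambda_h+c_{hj}$ whenever $x_{hj}>0$.

Fix $i\in F_0$. Replace each $\alpha_j$ by $\min(\alpha_j,\pi_i+c_{ij})$, replace each $\lambda_h$ with $h\in I$ by $\min(\lambda_h,\pi_i+c_{ih})$, and give $i$ the multiplier $\pi_i$. By the triangle inequality, the result is feasible in (1) for $M+i$. The variables have decreased by

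$$a_{ij}=(\alpha_j-\pi_i-c_{ij})^+,\qquad b_{ih}=(\lambda_h-\pi_i-c_{ih})^+.$$

Using $d_j=r_j+\sum_hx_{hj}$ and $\sum_jx_{hj}\le U$, we obtain

$$\begin{aligned}\Delta_i(M)&\le U\pi_i+\sum_jd_ja_{ij}-U\sum_hb_{ih}\\ &\le U\pi_i+\sum_jr_ja_{ij}+\sum_{h,j}x_{hj}(a_{ij}-b_{ih}).\end{aligned}$$

Suppose that $x_{hj}>0$. If $a_{ij}=0$, then $a_{ij}-b_{ih}\le0$. If $a_{ij}>0$, then

$$a_{ij}-b_{ih}\le(\alpha_j-\lambda_h)+(c_{ih}-c_{ij})\le2c_{hj}.$$

By (4), the facilities $i$ with $a_{ij}>0$ have $y$-value at most $p$. Also $\sum_iy_ia_{ij}\le t_j-T_j$. Therefore

$$\sum_iy_i\Delta_i(M)\le U\sum_iy_i\pi_i+\sum_jr_j(t_j-T_j)+2pC.$$

Subtracting this from $c_s(M)=C+\sum_jr_jt_j$ proves the lemma. ■

### 3.3 The cost of the backup supply

We now choose the penalties so that $LT_j$ covers the cost of sending a unit from $j$ to a cluster.

**Lemma 3.3** Suppose that $y(F_0)\ge p$, and let $\pi\ge0$. Let $t_j$ be the least $t$ for which $y(\{i\in F_0:\pi_i+c_{ij}\le t\})\ge p$. Then (4) holds, and

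$$LT_j\ \ge\ R_j:=\min_{i\in F_0}\,(L\pi_i+c_{ij}+2\tau_i).$$

**Proof.** Condition (4) follows from the minimality of $t_j$. Write $w_i=\pi_i+c_{ij}$. By (4),

$$T_j\ge p\min_iw_i+(1-p)\,t_j. \tag{5}$$

Let $X=\{i\in F_0:w_i\le t_j\}$ and $r=\max_{i\in X}c_{ij}$. By Lemma 3.1(c), some $k\in X$ has $\tau_k\le r$. Put $d=c_{kj}$. Lemma 3.1(b) gives $2\tau_i\le2r+3d+3c_{ij}$, and so

$$Lw_i\ge R_j+(L-4)c_{ij}-2r-3d\qquad\text{for all } i\in F_0. \tag{6}$$

Apply (6) to the member of $X$ farthest from $j$, and apply the definition of $R_j$ to $k$. This gives the two bounds

$$Lt_j\ge R_j+(L-6)r-3d,\qquad Lt_j\ge R_j+(L-1)d-2r.$$

Combining them with weights $0.581$ and $0.419$, we get $Lt_j\ge R_j+1.218\,r+1.835\,d$. Also, (6) gives $L\min_iw_i\ge R_j-2r-3d$. Substituting in (5),

$$LT_j-R_j\ge-0.378\,(2r+3d)+0.622\,(1.218\,r+1.835\,d)\ge0.\qquad■$$

**Proof of Theorem 2.4:** For each $i\in F_0$, create a fictitious site $b_i$ with capacity $Uy_i$ and unit costs $c_{ij}+2\tau_i$. Let $B$ be the collection of these sites, or let $B=\emptyset$ if there are no clusters.

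Suppose first that $c_s(B+I)>L\eta$, which includes the case of infinite cost. By linear programming, find a solution $(\alpha^*,\lambda^*)$ of (1) for $B+I$ with value greater than $L\eta$. We choose $\pi$ and $t$ satisfying (4) so that $\alpha^*_j\le LT_j$ for all $j$:

- If there are clusters, set $\pi_i=\lambda^*_{b_i}/L$ and use Lemma 3.3, noting that $\alpha_j^*\le R_j$.
- If there are none, set $\pi=0$ and $t_j=(\alpha_j^*)^+/(L(1-p))$. Since $y(F_0)<p$, we have (4) and $T_j\ge(1-p)t_j$.

Take $M$, $x$, $r$, and $C$ from Lemma 3.2. We use $\alpha_j^*\le\lambda_h^*+c_{hj}$ on the flow $x$ and $\alpha_j^*\le LT_j$ on the flow $r$. Since $L(1-2p)\ge1$,

$$\begin{aligned}L\eta&<\sum_jd_j\alpha^*_j-U\sum_{h\in I}\lambda^*_h-LU\sum_{i\in F_0}y_i\pi_i\\ &\le C+L\sum_jr_jT_j-LU\sum_{i\in F_0}y_i\pi_i\\ &\le L\Big(c_s(M)-\sum_{i\in F_0}y_i\Delta_i(M)\Big).\end{aligned}$$

Thus (2) is violated for $M$.

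Now suppose that $c_s(B+I)\le L\eta$. If there are no clusters, take $A=\emptyset$. Otherwise, let $U\ell_i$ be the load of $b_i$ in an optimal assignment, so that $\ell_i\le y_i$. For each cluster $Q$, choose weights $m_i\in[\ell_i,y_i]$ with $m_i=\ell_i$ outside the core and

$$W:=m(Q)=\max(p,\ell(Q)).$$

This is possible because the core has $y$-value at least $p$. Put

$$\bar\delta=\frac1W\sum_{i\in Q}m_i\,\delta_Q(i).$$

The backup supply $A$ has one site $a_Q$ for each cluster, with capacity $UW$ and unit costs $c_{jv}+\rho+2\bar\delta$.

Move the flow of every $b_i$ with $i\in Q$ to $a_Q$. We have $c_{jv}\le c_{ij}+c_{iv}$. Since the overhang vanishes on the core, we also have $\ell(Q)\,\bar\delta\le\sum_{i\in Q}\ell_i\delta_Q(i)$. So the new flow costs no more than it would if each unit from $j$ to $b_i$ were charged $c_{ij}+\kappa_Q(i)$. By Lemma 3.1(a), $c_s(A+I)\le c_s(B+I)\le L\eta$. ■

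## 4 Analysis of the rounding

We now prove Theorem 2.5. In each cluster we open enough facilities, called *servers*, to take over the flow of $a_Q$. Their leftover capacity, together with some further random openings, stands in for the sample $P_{\gamma-1}$.

The servers are chosen by *pivotal sampling* [11, 23]. This procedure takes a vector $s\in[0,1]^Q$ with integer sum $n$. It repeatedly takes the first two fractional coordinates $i$ and $k$, with sum $\sigma$, and replaces $(s_i,s_k)$ by $(\min(\sigma,1),\ \sigma-\min(\sigma,1))$ or by the reversed pair. The probabilities of the two outcomes are chosen to preserve expectations. The final vector is the indicator of a set $T$ with $|T|=n$ and $\Pr[i\in T]=s_i$. We need the following case of the stochastic covering property of [21].

**Lemma 4.1** Let $0<s_i<1$. We can couple a sample $T_1$ conditioned on $i\in T$ with a sample $T_0$ conditioned on $i\notin T$ so that $T_0=T_1-i+k$ for some $k\notin T_1$.

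**Proof.** We use induction on the number of fractional coordinates. Call the first two 1 and 2. The procedure and the claim are symmetric under complementation, so we may assume $s_1+s_2\le1$. Merge 1 and 2 into a coordinate $*$ of value $s_1+s_2$, and let $T^*$ be a sample for the shorter vector. Then $T$ is obtained from $T^*$ by replacing $*$, if present, by an independent random choice of 1 or 2.

If $i\notin\{1,2\}$, use the coupling for $T^*$ and make the same choice on both sides. If $i=1$, then $T_1$ is a sample of $T^*$ conditioned on $*\in T^*$, with $*$ replaced by 1. The event $1\notin T$ occurs in two ways. Either $*\in T^*$ is replaced by 2, in which case we exchange 1 for 2, or $*\notin T^*$, in which case we use the coupling for $*$. Mixing these couplings proves the claim. The case $i=2$ is the same. ■

**Definition 4.2** For a cluster $Q$ with weights $m_i$ and total weight $W$, let

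$$n=\lceil W\rceil,\qquad\beta=W/n,\qquad u=1-\beta,\qquad s_i=m_i/\beta,\qquad z_i=\frac{\gamma y_i-s_i}{1-s_i}.$$

Choose the servers $T$ by pivotal sampling from $s$. The set $S_Q$ contains $T$, and contains each $i\in Q-T$ independently with probability $z_i$.

If $n=1$ then $\beta=W\ge p$, and if $n\ge2$ then $\beta>1/2$. Hence $s_i\le\gamma y_i<1$, the definition makes sense, and $\Pr[i\in S_Q]=\gamma y_i$. We will use

$$us_i+(1-s_i)z_i=\gamma y_i-m_i\ge(\gamma-1)y_i \tag{7}$$

and

$$e^{-(\gamma-1)y_i}\ge e^{-(1-p)}>\tfrac12. \tag{8}$$

Fix a cluster $Q$ and a collection $R$ of sites outside $Q$ with $c_s(R+a_Q)<\infty$. For $Y\subseteq Q$ and $x\ge0$, let $h(Y,x)$ be the value of $c_s(R+a_Q+Y)$ when the unit costs of $a_Q$ are changed to $c_{jv}+\rho+x$. The actual costs of $a_Q$ correspond to $x=2\bar\delta$.

Let $g(Y)$ be the least load of $a_Q$ in an optimal assignment for $h(Y,2\bar\delta)$. Reusing this assignment shows that

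$$h(Y,x)\le h(Y,2\bar\delta)+(x-2\bar\delta)\,g(Y). \tag{9}$$

The function $g$ is nonincreasing. To see this, split $a_Q$ into a site of capacity $g(Y)$ and a remainder. The remainder has zero gain given $Y$, so by Lemma 2.1 it has zero gain given any superset of $Y$.

Write $\delta_T=\frac1n\sum_{i\in T}\delta_Q(i)$, and note that $E[\delta_T]=\bar\delta$.

**Lemma 4.3** Let $0\le z_i'\le z_i$ for $i\in Q$. Given $T$, let $Y$ contain each $i\in T$ with probability $u$ and each $i\in Q-T$ with probability $z_i'$, all independently. Then

$$E[c_s(R+S_Q)]\le E[h(Y,\delta_T)].$$

**Proof.** We can generate $Y$ by discarding members of $S_Q$ at random. Fix $T$ and $S_Q$, and average the optimal assignments for $h(Y,\delta_T)$ over $Y$. The average uses only $R$, $a_Q$, and $S_Q$, and it puts at most $uU$ units on each server. Now divide each client's flow to $a_Q$ equally among the $n$ servers. Each server receives at most $UW/n=\beta U$ further units, so its capacity is respected. The cost of a unit from client $j$ is at most $c_{jv}+\rho+\delta_T$. ■

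The price $\delta_T$ and the load on which it is paid both depend on $T$, and they may be positively correlated. The next two lemmas show that the price $2\bar\delta$ covers this effect. Let $P=P_{\gamma-1}\cap Q$.

**Lemma 4.4** If $\beta\le1/2$, then $E[c_s(R+S_Q)]\le E[h(P,2\bar\delta)]$.

**Proof.** Here $n=1$ and $1/2\le u\le1-p$. Apply Lemma 4.3 with $z_i'=\min(z_i,u)$. We can write $Y=Z+J$ as follows. The set $Z$ contains each $i\in Q$ independently with probability $z_i'$, and is independent of $T$. If $T=\{i\}$, then $J=\{i\}$ with probability $(u-z_i')/(1-z_i')$, and otherwise $J=\emptyset$. The probabilities $\mu_i=\Pr[J=\{i\}]$ satisfy

$$s_i(u-z_i')\le\mu_i\le s_iu.$$

Let $J'$ be independent of $Z$ and contain each $i$ independently with probability $1-e^{-\mu_i}$. Then $\Pr[J'=\emptyset]\ge e^{-u}>1/2$ by (8).

Condition on $Z$, and let $h'$ be $h$ with the capacity of $a_Q$ reduced to $g(Z)$. Then

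$$E[h(Y,\delta_T)]\le E[h'(Z+J,0)]+\bar\delta\,g(Z).$$

Since $J$ has at most one element, its expected saving in $h'(\cdot,0)$ is the sum of the individual gains at $Z$, weighted by $\mu_i$. By Lemma 2.1, the expected saving of $J'$ is no greater. Hence

$$E[h'(Z+J,0)]\le E[h'(Z+J',0)].$$

Because $g$ is nonincreasing, we always have

$$h'(Z+J',0)\le h'(Z+J',2\bar\delta)=h(Z+J',2\bar\delta).$$

When $J'=\emptyset$, the assignment defining $g(Z)$ gives the stronger bound $h'(Z,0)\le h(Z,2\bar\delta)-2\bar\delta\,g(Z)$. This event has probability at least $1/2$, so it cancels the term $\bar\delta\,g(Z)$. Averaging over $Z$,

$$E[h(Y,\delta_T)]\le E[h(Z+J',2\bar\delta)].$$

The set $Z+J'$ omits each $i$ independently with probability $(1-z_i')e^{-\mu_i}$. If $z_i'=z_i$, this is at most $e^{-z_i-s_i(u-z_i)}\le e^{-(\gamma-1)y_i}$ by (7). If $z_i'=u$, it is at most $1/2$, and (8) applies. So $Z+J'$ can be coupled to contain $P$, and the lemma follows. ■

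**Lemma 4.5** If $\beta>1/2$, then $E[c_s(R+S_Q)]\le E[h(P,2\bar\delta)]$.

**Proof.** Apply Lemma 4.3 with $z_i'=\min\big(z_i,\frac1{2(1-s_i)}\big)$. We first show that

$$E[g(Y)\mid i\in T]\le2E[g(Y)]\qquad\text{whenever } s_i>0. \tag{10}$$

Consider a random set with independent members, and change one inclusion probability from $a<1$ to $a'$. Since $g$ is nonnegative and nonincreasing, its expectation is multiplied by at least $\min\big(1,\frac{1-a'}{1-a}\big)$.

Take the coupling of Lemma 4.1. Passing from $T_1$ to $T_0=T_1-i+k$ changes the probability of $i$ from $u$ to $z_i'$, and that of $k$ from $z_k'$ to $u$. The product of the two factors is at least $\min(\beta,1-z_i')$. Therefore

$$E[g(Y)]\ge\big(s_i+(1-s_i)\min(\beta,1-z_i')\big)\,E[g(Y)\mid i\in T].$$

The coefficient is at least $1/2$, because $\beta>1/2$ and $(1-s_i)z_i'\le1/2$. This proves (10).

Multiplying (10) by $s_i\delta_Q(i)/n$ and summing gives $E[\delta_T\,g(Y)]\le2\bar\delta\,E[g(Y)]$. So by (9),

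$$E[h(Y,\delta_T)]\le E[h(Y,2\bar\delta)].$$

It remains to compare $Y$ with $P$. Keep $u$ and $z'$ fixed while $s$ changes during pivotal sampling, and put

$$q_i=(1-us_i)\big(1-z_i'(1-s_i)\big).$$

Let $\Phi(s)$ be the expectation of $h(\cdot,2\bar\delta)$ on the random set that omits each $i$ independently with probability $q_i$. When the sampling ends, $\Phi(s)=E[h(Y,2\bar\delta)\mid T]$. At the start, $q_i\le e^{-(\gamma-1)y_i}$. This follows from (7) if $z_i'=z_i$, and otherwise from (8), since then $q_i\le1/2$. So initially $\Phi(s)\le E[h(P,2\bar\delta)]$, and it suffices to show that no step increases $\Phi$ in expectation.

In a step on $i$ and $k$, write $\Phi=C_0+C_1q_i+C_2q_k+C_3q_iq_k$. Monotonicity gives $C_1,C_2\ge0$, and supermodularity gives $C_3\ge0$. Each $q_i$ is concave in $s_i$, so $q_i$ and $q_k$ do not increase in expectation. Finally,

$$q_iq_k=\big[(1-us_i)(1-us_k)\big]\cdot\big[(1-z_i'(1-s_i))(1-z_k'(1-s_k))\big].$$

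Both brackets are nonnegative and concave on the segment joining the two outcomes of the step. The first has the same value at both outcomes, so it never increases. The second does not increase in expectation. Hence neither does the product. ■

**Proof of Theorem 2.5:** If there are no clusters, then $A=\emptyset$. We open $I$, and we open each small facility independently with probability $\gamma y_i\ge1-e^{-(\gamma-1)y_i}$. The claim follows by monotonicity.

Otherwise, round the clusters independently and let $S=I+\bigcup_QS_Q$. The servers of $Q$ have capacity $nU\ge UW$. So replacing any of the sites $a_Q$ by their servers preserves feasibility, and in particular $S$ is feasible.

Start with $A+I+P_{\gamma-1}$ and, one cluster at a time, replace $a_Q+(P_{\gamma-1}\cap Q)$ by $S_Q$. At each step, condition on the collection $R$ of all other sites present, which is independent of the choices in $Q$. By Lemmas 4.4 and 4.5, the step does not increase the expected service cost. After the last step the collection is $S$. ■

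## 5 Conclusion

For uniform capacities, supermodularity yields a lower bound that supports a better guarantee than add/drop/swap local search. We have not determined its exact strength: the integrality gap lies between 2 and 2.648. Our rounding reserves capacity for the entire backup flow, even though the random openings may divert much of that flow. Reusing this capacity seems the most promising way to approach 2.

Two other questions remain open. Lemmas 2.3 and 3.2 do not depend on the capacities being equal, but the rounding does, since any member of a cluster must be able to act as a server. It would be interesting to extend it to nonuniform capacities. We also do not know whether the inequalities (2) can be separated exactly in polynomial time.
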